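# A Numerical Radius Criterion for an Iterative Scheme with a Countable Family of Nonexpansive Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheme of Cho and Wang for a variational inequality with a Lipschitzian operator $F$ over the common fixed points of countably many nonexpansive mappings. Their proof requires $I-\lambda F$ to be a contraction. Under their conditions on the parameter sequences, we prove strong convergence whenever a nonlinear numerical radius of $I-\lambda F$ is less than one. This allows mappings that are not even nonexpansive. For strongly monotone affine operators we obtain the exact threshold for $\lambda$, leaving only the threshold value itself undecided. The same formula gives the exact local threshold for differentiable strongly monotone operators.

## 1. Introduction

Throughout, $H\ne\{0\}$ is a real Hilbert space. Given a nonempty closed convex set $C\subset H$ and a mapping $F:H\to H$, the variational inequality $\mathrm{VI}(F,C)$ asks for $p\in C$ such that

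$$\langle Fp,x-p\rangle\ge0,\quad\forall x\in C.\tag{1.1}$$

It has exactly one solution when $F$ is Lipschitzian and strongly monotone [1]. We consider the case $C=\bigcap_{i\ge1}\operatorname{Fix}(T_i)\neq\emptyset$, where each $T_i:H\to H$ is nonexpansive. Every family $\{T_i\}$ below is assumed to be of this kind.

For one mapping $T$, Moudafi [2] and Xu [3] solved $\mathrm{VI}(I-V,\operatorname{Fix}(T))$, with $V$ a contraction, by the viscosity iteration

$$x_{n+1}=\alpha_nVx_n+(1-\alpha_n)Tx_n.\tag{1.2}$$

Marino and Xu [4] and Ceng et al. [5] added strongly positive linear operators to (1.2). Cho and Wang [6] then treated an arbitrary countable family by the scheme

$$x_{n+1}=\alpha_n(I-\lambda_nF)x_n+\sum_{i=1}^n(\alpha_{i-1}-\alpha_i)T_ix_n,\quad n\ge1,\tag{1.3}$$

where $\lambda_n>0$ and

$$1=\alpha_0>\alpha_1>\alpha_2>\cdots,\qquad\alpha_n\to0,\qquad\sum_n\alpha_n=\infty.\tag{1.4}$$

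A bounded linear operator $A$ is *strongly positive* with coefficient $\eta>0$ if $\langle Ax,x\rangle\ge\eta\|x\|^2$ for all $x$.

**Theorem CW** (see [6, Theorem 3.5]). *Let $A,B$ be self-adjoint and strongly positive with coefficients $\eta\in(0,1)$ and $\beta$, and let $f$ be a contraction with coefficient $\alpha$. Let $0<\gamma\alpha<\beta$, $0<\mu_1\le1$, $0<\mu_2<\min\{1,\|B\|^{-1}\}$ and*

$$F=\mu_1A-I+\mu_2(B-\gamma f),\qquad\tau:=\mu_1\eta-1+\mu_2(\beta-\gamma\alpha)\in(0,1).\tag{1.5}$$

*Suppose that (1.4) holds, $\lambda_n<\min\{1,(\mu_1\|A\|)^{-1}\}$, $\liminf\lambda_n>0$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$. Then (1.3) converges strongly to the solution of $\mathrm{VI}(F,C)$.*

Self-adjointness is not listed among the hypotheses in [6]. It is used in the proof of [6, Lemma 2.5], and Remark 3.11 shows that it cannot be dropped.

The restrictions in Theorem CW serve to make $I-\lambda_nF$ a contraction. Other work has widened the class of constraints while keeping a contraction in this position; see, for example, [7, 8]. Suzuki [9] allowed Meir–Keeler contractions in (1.2), and Maingé and Moudafi [10] allowed nonexpansive $V$ under additional hypotheses. For strongly monotone Lipschitzian $F$, the contraction property is eventually automatic if $\lambda_n\to0$, as in the hybrid steepest descent method [11, 12]. For arbitrary nonexpansive $T_i$ and nonvanishing $\lambda_n$, we know of no result that goes beyond nonexpansive $I-\lambda_nF$.

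In this paper we show that a smaller quantity than the Lipschitz constant controls (1.3). For a Lipschitzian mapping $V$, put

$$\nu(V)=\sup_{p\in H}\ \limsup_{m\to\infty}\ \sup_{U,\,v\ne0}\ \frac1{m\|v\|^2}\sum_{k=0}^{m-1}\big\langle V(p+U^kv)-Vp,\ U^{k+1}v\big\rangle,\tag{1.6}$$

where $U$ ranges over the orthogonal operators on $H$. Call $\lambda>0$ *admissible* for $F$ if (1.3) with $\lambda_n\equiv\lambda$ converges strongly to a solution of $\mathrm{VI}(F,C)$ for every family, every $x_1$ and every sequence satisfying (1.4). We prove the following for Lipschitzian $F$.

1. If $\nu(I-\lambda F)<1$, then $\lambda$ is admissible. A more general form, Theorem 3.4, allows variable $\lambda_n$, contains Theorem CW, and covers Meir–Keeler contractions.
2. If $F$ is affine with strongly positive linear part $G$, there is an explicit number $\lambda^*(G)$ such that every smaller $\lambda$ is admissible and no larger one is (Corollary 3.6). It can exceed the largest nonexpansive step by an arbitrary factor.
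3. If $F$ is strongly monotone and differentiable at $p$, then $\lambda^*(F'(p))$ is the exact threshold for local convergence to $p$ (Corollary 3.7).
4. For the operators (1.5), with $\tau>0$ and without self-adjointness, we determine all steps that are admissible for every $f$ with Lipschitz constant below $\alpha$ (Corollary 3.8).
5. For smooth strongly convex–strongly concave saddle problems, steps proportional to the *larger* of the two moduli are admissible (Corollary 3.9).

We do not decide the endpoint $\lambda=\lambda^*$, and we do not claim that $\nu(I-\lambda F)\le1$ is necessary for a general nonlinear $F$.

The proofs use Baillon's estimate for ergodic means [13] and Bruck's device of averaging a countable family [14]. They also use the principle that nonexpansive orbits are asymptotically isometric, which goes back at least to Dafermos and Slemrod [15]. Numerical radii were used in stability theory by Lax and Wendroff [16]. Zarantonello [17] defined a numerical range for nonlinear mappings by pairs of points, whereas (1.6) uses whole orbits.

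## 2. Preliminaries

**Lemma 2.1** (see [18]). *If $T:H\to H$ is nonexpansive, $y_n\rightharpoonup y$ and $y_n-Ty_n\to0$, then $Ty=y$.*

**Lemma 2.2.** *Let $T$ be nonexpansive and $p\in\operatorname{Fix}(T)$, and let $g\in H$ satisfy $\langle g,y-p\rangle\ge0$ for all $y\in\operatorname{Fix}(T)$. Let $\varepsilon,\rho>0$. Then, for all sufficiently large $M$,*

$$\Big\langle g,\frac1M\sum_{k=1}^MT^kx-p\Big\rangle\ge-\varepsilon\|x-p\|^2\quad\text{whenever }\|x-p\|\ge\rho.\tag{2.1}$$

*Proof.* Put $z=M^{-1}\sum_{k=1}^MT^kx$. Since $\|z-p\|\le\|x-p\|$, (2.1) holds when $\|x-p\|\ge\|g\|/\varepsilon$. As in [13],

$$\|Tz-z\|^2=\frac1M\sum_{k=1}^M\big(\|T^kx-Tz\|^2-\|T^kx-z\|^2\big)\le\frac{\|x-z\|^2}M\le\frac{4\|x-p\|^2}M.$$

If (2.1) failed for arbitrarily large $M$, we would obtain a bounded sequence $z_j$ with $z_j-Tz_j\to0$ and $\langle g,z_j-p\rangle\le-\varepsilon\rho^2$. By Lemma 2.1, its weak cluster points are fixed points of $T$, which contradicts the assumption on $g$. □

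**Lemma 2.3.** *For $m\ge1$ and $\varepsilon>0$ there is $\delta>0$ with the following property. If $y_0,\dots,y_m$ lie in the closed unit ball and*

$$|\langle y_{k+1},y_{l+1}\rangle-\langle y_k,y_l\rangle|\le\delta,\quad0\le k,l<m,\tag{2.2}$$

*then there are an orthogonal operator $U$ and a vector $v$ with $\|v\|\le1$ such that $\|y_k-U^kv\|\le\varepsilon$ for $0\le k\le m$.*

*Proof.* The vectors lie in a subspace of dimension $d=\min\{m+1,\dim H\}$, and an orthogonal operator on that subspace extends to $H$. So we may take $H=\mathbb R^d$.

If the assertion were false, counterexamples with $\delta\to0$ would have a subsequential limit $(y_0,\dots,y_m)$ satisfying (2.2) with $\delta=0$. Then $y_k\mapsto y_{k+1}$ defines a linear isometry on $\operatorname{span}\{y_0,\dots,y_{m-1}\}$, which extends to an orthogonal $U$. Thus $y_k=U^ky_0$, and strings close to this limit are not counterexamples. □

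We need a localized version of (1.6). For $0\le\rho<R\le\infty$, set

$$\nu_{\rho,R}(V,p)=\limsup_{m\to\infty}\ \sup_{U,\ v\neq0,\ \rho\le\|v\|\le R}\ \frac1{m\|v\|^2}\sum_{k=0}^{m-1}\langle V(p+U^kv)-Vp,U^{k+1}v\rangle.\tag{2.3}$$

Thus $\nu(V)=\sup_p\nu_{0,\infty}(V,p)$.

**Lemma 2.4.** (1) *If $\|V'x-V'p\|\le\kappa\|x-p\|$ for $\rho\le\|x-p\|\le R$, then $\nu_{\rho,R}(V+V',p)\le\nu_{\rho,R}(V,p)+\kappa$. In particular, $\nu(V)$ does not exceed the Lipschitz constant of $V$.*

(2) *If $\lambda>0$ and $\nu(I-\lambda F)<1$, then $F$ is strongly monotone.*

*Proof.* Part (1) follows from the Cauchy–Schwarz inequality. For (2), take $U=I$ in (1.6). This gives $\lambda\langle Fx-Fy,x-y\rangle\ge(1-\nu(I-\lambda F))\|x-y\|^2$. □

For a bounded linear operator $L$ and an orthonormal pair $a,b$, define

$$\zeta_L(a,b)=\tfrac12\big(\langle La,a\rangle+\langle Lb,b\rangle\big)+\tfrac i2\big(\langle La,b\rangle-\langle Lb,a\rangle\big).$$

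Let $W(L)\subset\mathbb C$ consist of all these numbers together with the numbers $\langle La,a\rangle$, $\|a\|=1$. Put

$$\omega(L)=\sup\{|\zeta|:\zeta\in W(L)\}.$$

Identify $E=\operatorname{span}\{a,b\}$ with $\mathbb C$ by $a=1$, $b=i$, and let $P_E$ be the orthogonal projection onto $E$. Then $P_ELz=\zeta_L(a,b)z+\zeta'\bar z$ on $E$ for some $\zeta'\in\mathbb C$. Hence

$$\langle Lz,e^{i\theta}z\rangle=\operatorname{Re}\big(e^{-i\theta}\zeta_L(a,b)\big)|z|^2+\operatorname{Re}\big(e^{-i\theta}\zeta'\bar z^2\big),\quad z\in E.\tag{2.4}$$

**Lemma 2.5.** *If $V$ is affine with bounded linear part $L$, then $\nu_{\rho,R}(V,p)=\omega(L)$ for all $p,\rho,R$.*

*Proof.* The choices $U=\pm I$ give $\nu_{\rho,R}(V,p)\ge|\langle La,a\rangle|$. If $U$ rotates $E$ through $\theta\notin\pi\mathbb Z$, the last term of (2.4) averages to zero along its orbits. Taking the supremum over $\theta$ gives $\nu_{\rho,R}(V,p)\ge|\zeta_L(a,b)|$.

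For the upper bound, write $\omega=\omega(L)$ and complexify $H$. Let $\langle\cdot,\cdot\rangle$ be the sesquilinear extension of the inner product and $[\cdot,\cdot]$ the bilinear one. We claim that

$$\operatorname{Re}\big(e^{-i\varphi}\langle L\xi,\xi\rangle\big)\le\omega\big(\|\xi\|^2+|\sin\varphi|\,|[\xi,\xi]|\big)\tag{2.5}$$

for all complex vectors $\xi$ and real $\varphi$. After multiplying $\xi$ by a unimodular scalar, we may assume that $[\xi,\xi]\ge0$. If $\xi$ is then real, (2.5) is clear. Otherwise $\xi=s_1a+is_2b$, with $a,b$ orthonormal and $s_1\ge s_2>0$. With $\zeta=\zeta_L(a,b)$,

$$\langle L\xi,\xi\rangle=2s_2^2\,\bar\zeta+(s_1^2-s_2^2)\langle La,a\rangle-2is_2(s_1-s_2)\operatorname{Im}\zeta.$$

Since $\|\xi\|^2=s_1^2+s_2^2$ and $2s_2(s_1-s_2)\le s_1^2-s_2^2=[\xi,\xi]$, the claim follows.

Now let $v_k=U^kv$ and $\xi=\xi(\varphi)=\sum_{k=0}^me^{-ik\varphi}v_k$. The vector $\xi'=e^{-i\varphi}U\xi$ satisfies

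$$\|\xi'\|=\|\xi\|,\qquad\|\xi'-\xi\|\le2\|v\|,\qquad[\xi',\xi']=e^{-2i\varphi}[\xi,\xi].$$

Therefore $2|\sin\varphi|\,|[\xi,\xi]|=|[\xi'-\xi,\xi'+\xi]|\le4\|v\|\|\xi\|$. We insert this in (2.5) and average over $\varphi\in[0,2\pi]$. The mean of $\|\xi\|^2$ is $(m+1)\|v\|^2$, so

$$\sum_{k=0}^{m-1}\langle Lv_k,v_{k+1}\rangle\le\omega\big(m+1+2\sqrt{m+1}\big)\|v\|^2.$$

Divide by $m\|v\|^2$ and let $m\to\infty$. □

*Remark 2.6.* The symmetric and skew parts of $L$ each have norm at most $\omega(L)$. Hence $\frac12\|L\|\le\omega(L)\le\|L\|$. For self-adjoint $L$ we have $\omega(L)=\|L\|$, while $L(s,t)=(t,0)$ on $\mathbb R^2$ has $\omega(L)=\frac12\|L\|$.

For strongly positive $G$ with coefficient $\eta$, define

$$\lambda^*(G)=\inf_{\zeta\in W(G)}\frac{2\operatorname{Re}\zeta}{|\zeta|^2}.\tag{2.6}$$

We have $W(I-\lambda G)=1-\lambda W(G)$, and $\operatorname{Re}\zeta\ge\eta$ on $W(G)$. The identity $|1-\lambda\zeta|^2=1-\lambda|\zeta|^2(2\operatorname{Re}\zeta/|\zeta|^2-\lambda)$ then gives, for $\lambda>0$,

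$$\lambda<\lambda^*(G)\ \Longrightarrow\ \omega(I-\lambda G)<1,\qquad\lambda>\lambda^*(G)\iff\omega(I-\lambda G)>1.\tag{2.7}$$

## 3. Main Results

Let $F$ be $\ell$-Lipschitzian and let $p$ solve $\mathrm{VI}(F,C)$. Put $w_i=\alpha_{i-1}-\alpha_i$ and $t_n=\alpha_n\lambda_n$. Up to and including Theorem 3.4, we assume (1.4) and the following conditions for a fixed $\lambda>0$:

- (C1) $\lambda_n\le\lambda$ for all large $n$, and $\sum t_n=\infty$;
- (C2) either $\sum|t_{n+1}-t_n|<\infty$ or $t_{n+1}/t_n\to1$.

The recursion (1.3) may be started at any index. We write $v_n=x_n-p$.

As in [14], let $T=\sum_{i\ge1}w_iT_i$. This series converges because $\|T_ix-p\|\le\|x-p\|$ and $\sum w_i=1$. The mapping $T$ is nonexpansive, and

$$\sum_iw_i\|T_ix-Tx\|^2=\sum_iw_i\|T_ix-p\|^2-\|Tx-p\|^2\le\|x-p\|^2-\|Tx-p\|^2$$

shows that $\operatorname{Fix}(T)=C$. Finally, define

$$q(v,v')=\frac1{2\lambda}\|v'-v\|^2+\langle F(p+v)-Fp,v'\rangle.$$

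With $V=I-\lambda F$, expansion gives

$$\lambda q(v,v')=\|v\|^2-\langle V(p+v)-Vp,v'\rangle\quad\text{if }\|v\|=\|v'\|.\tag{3.1}$$

Put $K_0=2/\lambda+\ell$. For arguments of norm at most $r$, we have $|q|\le K_0r^2$, and $q$ is $K_0r$-Lipschitzian in each argument.

**Lemma 3.1.** *For all large $n$,*

$$\|v_{n+1}\|^2\le\|v_n\|^2-2t_n\big(q(v_n,v_{n+1})+\langle Fp,v_{n+1}\rangle\big).\tag{3.2}$$

*Moreover, for each $M$ there is $K$, independent of the sequence $\{x_n\}$, such that for all large $n$*

$$\|x_{n+k}-T^kx_n\|\le K\alpha_n(1+\|v_n\|),\quad0\le k\le M.\tag{3.3}$$

*Proof.* Put $y=x_n-\lambda_nFx_n$. Since $x_{n+1}$ is a convex combination of $y,T_1x_n,\dots,T_nx_n$,

$$\|v_{n+1}\|^2=\alpha_n\big(\|y-p\|^2-\|y-x_{n+1}\|^2\big)+\sum_{i\le n}w_i\big(\|T_ix_n-p\|^2-\|T_ix_n-x_{n+1}\|^2\big).$$

The first bracket equals $\|v_n\|^2-\|v_{n+1}-v_n\|^2-2\lambda_n\langle Fx_n,v_{n+1}\rangle$. The sum is at most $(1-\alpha_n)\|v_n\|^2$. As $\alpha_n\ge t_n/\lambda$, (3.2) follows.

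Next, $x_{n+1}-Tx_n=\sum_{i>n}w_i(x_n-T_ix_n)-t_nFx_n$. This vector has norm at most $K_1\alpha_n(1+\|v_n\|)$ for a constant $K_1$. By induction on $k$, the left side of (3.3) is at most $((1+K_1\alpha_n)^k-1)(1+\|v_n\|)$. □

The next lemma passes from orbits of orthogonal operators to orbits of $T$.

**Lemma 3.2.** *Let $0<4\rho<R\le\infty$ and $\nu_{\rho,R}(I-\lambda F,p)<1$. There is $c>0$ such that the following holds for arbitrarily large $M$. If $u_k=T^kx-p$, $r=\|u_0\|$, $4\rho\le r\le R$ and $\|u_M\|\ge r/2$, then*

$$\frac1M\sum_{k=0}^{M-1}q(u_k,u_{k+1})\ge cr^2.\tag{3.4}$$

*Proof.* By (2.3) and (3.1), there are $m\ge1$ and $c_0>0$ such that

$$\frac1m\sum_{k=0}^{m-1}q(U^kv,U^{k+1}v)\ge c_0\|v\|^2\tag{3.5}$$

for all orthogonal $U$ and all $v$ with $\rho\le\|v\|\le R$. Put $\varepsilon=\min\{1/4,c_0/(64K_0)\}$, and take $\delta$ from Lemma 2.3.

For each $d\ge0$, the sequences $\|u_k\|^2$ and $\|u_k-u_{k+d}\|^2$ are nonincreasing in $k$. They are bounded by $r^2$ and $4r^2$, respectively. By polarization,

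$$\sum_{k\ge0}|\langle u_{k+1},u_{k+1+d}\rangle-\langle u_k,u_{k+d}\rangle|\le3r^2.\tag{3.6}$$

Let $M$ be a multiple of $m$, and consider the strings $(u_{jm},\dots,u_{jm+m})$, $0\le j<M/m$. Call a string good if it satisfies (2.2) after division by $r$. By (3.6) with $d=0,\dots,m-1$, at most $3m/\delta$ strings are not good.

A good string is termwise within $\varepsilon r$ of a string $(U^kv)_{k=0}^m$ with $\|v\|\le r\le R$. Since $\|u_{jm}\|\ge\|u_M\|\ge r/2$, we also have $\|v\|\ge r/4\ge\rho$. By (3.5), the mean of $q$ along a good string is at least

$$c_0r^2/16-2K_0\varepsilon r^2\ge c_0r^2/32.$$

Along any other string the mean is at least $-K_0r^2$. Thus (3.4) holds with $c=c_0/64$ for every sufficiently large multiple $M$ of $m$. □

**Lemma 3.3.** *Under the hypotheses of Lemma 3.2, there are $c>0$, integers $M,N$ and a summable sequence $s_n\ge0$, all independent of $\{x_n\}$, such that the following hold for $n\ge N$, with $\sigma_n=t_n+\dots+t_{n+M-1}$.*

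(1) *$\|v_{n+k}\|\le\frac54\max\{\|v_n\|,4\rho\}$ for $0\le k\le M$.*

(2) *If $4\rho\le\|v_n\|\le R$, then $\|v_{n+M}\|^2\le(1-c\sigma_n+s_n)\|v_n\|^2$.*

*Proof.* Take $c$ from Lemma 3.2. Choose $M$ for which both that lemma and Lemma 2.2 apply, the latter with $g=Fp$ and $\varepsilon=c/4$. Part (1) follows from (3.3) and $\|T^kx_n-p\|\le\|v_n\|$.

For (2), put $r=\|v_n\|$ and $u_k=T^kx_n-p$. Below, $K$ denotes constants that may depend on $M$ and $\rho$, but not on $n$ or $r$. Since $r\ge4\rho$, (3.3) gives

$$\|v_{n+k}-u_k\|\le K\alpha_nr,\quad0\le k\le M.\tag{3.7}$$

If $\|u_M\|<r/2$, then $\|v_{n+M}\|\le3r/4$ for large $n$. In this case (2) follows because $\sigma_n\to0$.

Suppose that $\|u_M\|\ge r/2$, and put $h(v,v')=q(v,v')+\langle Fp,v'\rangle$. Lemmas 2.2 and 3.2 give

$$\frac1M\sum_{k=0}^{M-1}h(u_k,u_{k+1})\ge\frac34cr^2.$$

For arguments of norm at most $2r$, the function $h$ is bounded by $Kr^2$ and is $Kr$-Lipschitzian. Also, for $0\le k<M$,

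$$|t_{n+k}-\sigma_n/M|\le D_n:=\sum_{j=n}^{n+M-1}|t_{j+1}-t_j|.$$

Summing (3.2) over $M$ steps and using (3.7), we obtain

$$\|v_{n+M}\|^2\le r^2-2\sum_{k=0}^{M-1}t_{n+k}h(v_{n+k},v_{n+k+1})\le\Big(1-\frac32c\sigma_n+K\alpha_n\sigma_n+KD_n\Big)r^2.$$

In the first case of (C2), $\sum D_n<\infty$ and we take $s_n=KD_n$. In the second case, $D_n=o(\sigma_n)$ and we take $s_n=0$. In either case (2) holds for large $n$. □

We can now prove the convergence theorem.

**Theorem 3.4.** *Let $F$ be Lipschitzian, and assume (1.4), (C1) and (C2). If $\nu(I-\lambda F)<1$, then $\mathrm{VI}(F,C)$ has a unique solution, and (1.3) converges strongly to it for every $x_1\in H$.*

*More generally, let $p$ be a solution and $0<R\le\infty$. In place of $\nu(I-\lambda F)<1$, suppose only that*

$$\nu_{\rho,R}(I-\lambda F,p)<1\quad\text{for every }\rho\in(0,R).\tag{3.8}$$

(1) *If $R=\infty$, then $x_n\to p$ for every $x_1$.*

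(2) *If $R<\infty$, there is $N$ such that every sequence started at an index $n\ge N$ with $\|x_n-p\|\le R/2$ converges strongly to $p$.*

*Proof.* The first assertion follows from (1) and Lemma 2.4(2).

Fix a finite $\rho$ with $0<\rho\le R/8$, and apply Lemma 3.3. Enlarge $N$ so that $\prod_{n\ge N}(1+s_n)\le(6/5)^2$. We claim that

$$n\ge N,\ \|v_n\|\le4\rho\quad\Longrightarrow\quad\|v_k\|\le8\rho\ \text{ for all }k\ge n.\tag{3.9}$$

Put $r_j=\|v_{n+jM}\|$. If $r_j\le4\rho$, then $r_{j+1}\le5\rho$. If $4\rho\le r_j\le6\rho$, then $r_{j+1}^2\le(1+s_{n+jM})r_j^2$. Induction from the most recent index with $r_j\le4\rho$ gives $r_j\le6\rho$ for all $j$. Lemma 3.3(1) bounds the intermediate terms by $7.5\rho$, which proves (3.9).

Now consider a sequence with $\|v_k\|\le R$ for all large $k$. If $\|v_k\|>4\rho$ for all large $k$, then for a large $n$, Lemma 3.3(2) and (C1) give

$$\|v_{n+jM}\|^2\le\|v_n\|^2\exp\sum_{l<j}(s_{n+lM}-c\sigma_{n+lM})\longrightarrow0,$$

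a contradiction. So (3.9) applies, and $\limsup\|v_k\|\le8\rho$. Since $\rho$ can be arbitrarily small, $v_k\to0$.

This proves (1). For (2), (3.9) with $\rho=R/8$ shows that the sequence stays within distance $R$ of $p$, so the preceding paragraph applies. □

We turn to the converse. A *test pair* $(E,U)$ is one of the following:

- a line $E$ through the origin, with $U=-I$ on $E$;
- a plane $E$ through the origin, with $U$ a rotation of $E$ through an irrational multiple of $\pi$.

For $p\in H$ and $r>0$, let $\Gamma(V;p,r)$ be the mean of $r^{-2}\langle V(p+z),Uz\rangle$ over $\{z\in E:\|z\|=r\}$, with respect to the uniform probability measure.

If $V$ is affine with linear part $L$, then $\Gamma$ does not depend on $p$ or $r$. It equals $-\langle La,a\rangle$ for the line spanned by a unit vector $a$. By (2.4), it equals $\operatorname{Re}(e^{-i\theta}\zeta_L(a,b))$ for a rotation through $\theta$. For strongly positive $G$ we have $\langle(I-\lambda G)a,a\rangle<1$, so (2.7) yields

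$$\lambda>\lambda^*(G)\quad\Longrightarrow\quad\Gamma(I-\lambda G;p,r)>1\ \text{ for some test pair.}\tag{3.10}$$

**Theorem 3.5.** *Let $F$ be Lipschitzian, let (1.4) hold, and let $\lambda_n\to\lambda>0$. Suppose that $\Gamma(I-\lambda F;p,r)>1$ for a test pair $(E,U)$, a point $p$ and a radius $r$. Put*

$$T_ix=p+UP_E(x-p),\quad i\ge1,$$

*so that $C=\{p\}$. There is a point within distance $2r$ of $p$ such that, for all large $N$, the sequence (1.3) started from it at index $N$ does not converge weakly. In particular, $\lambda$ is not admissible for $F$.*

*Proof.* Put $V=I-\lambda F$ and $g(z)=\langle V(p+z)-p,Uz\rangle-\|z\|^2$ for $z\in E$. The mean of $g$ over $\|z\|=r$ is positive. The averages of $g$ along orbits of $U$ converge to this mean uniformly on that set; for a plane this is Weyl's equidistribution theorem. By continuity, there are $M\ge1$, $\sigma>0$ and $0<r_1<r<r_2\le2r$ such that

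$$\sum_{k=0}^{M-1}g(U^kz)\ge\sigma\quad\text{for }z\in E,\ r_1\le\|z\|\le r_2.\tag{3.11}$$

Write $x_n-p=z_n+y_n$ with $z_n\in E$ and $y_n\perp E$. Start with $\|z_N\|=r_2$ and $y_N=0$. The recursion reads

$$(z_{n+1}-Uz_n)+y_{n+1}=\alpha_n(x_n-\lambda_nFx_n-p-Uz_n).\tag{3.12}$$

The right side has norm at most $K\alpha_n(1+\|z_n\|+\|y_n\|)$ for a constant $K$. If $8K\alpha_N\le1$, induction gives $\|y_n\|\le1+\|z_n\|$ and

$$\max\{\|z_{n+1}-Uz_n\|,\|y_{n+1}\|\}\le2K\alpha_n(1+\|z_n\|)\le3K\alpha_n(1+\|z_{n+1}\|).\tag{3.13}$$

We show that $\|z_n\|\ge r_1$ for all $n\ge N$, provided $N$ is large. Otherwise, let $n''$ be the first index with $\|z_{n''}\|<r_1$, and let $n'$ be the last earlier index with $\|z_{n'}\|\ge r_2$. In what follows, $O(\cdot)$ and $o(1)$ refer to $N\to\infty$ and are uniform in $n,n',n''$.

By (3.13), $\|z_{n'+1}\|\ge r_2-O(\alpha_N)$. For $n'<n<n''$, we have $r_1\le\|z_n\|\le r_2$, and both $\|y_n\|$ and $\|z_{n+1}-Uz_n\|$ are $O(\alpha_N)$. Hence (3.12) gives

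$$\|z_{n+1}\|^2\ge\|z_n\|^2+2\langle z_{n+1}-Uz_n,Uz_n\rangle=\|z_n\|^2+2\alpha_n\big(g(z_n)+o(1)\big).$$

Divide these indices into consecutive blocks of length $M$. On a complete block beginning at $n$, we have $z_{n+k}=U^kz_n+O(\alpha_N)$. By (3.11), for large $N$,

$$\|z_{n+M}\|^2-\|z_n\|^2\ge2\alpha_n(\sigma+o(1))-O(\alpha_n-\alpha_{n+M})\ge-O(\alpha_n-\alpha_{n+M}).$$

These errors telescope, and a final incomplete block contributes $O(\alpha_N)$. Thus $\|z_{n''}\|^2\ge r_2^2-O(\alpha_N)$, which is impossible for large $N$.

If $\{x_n\}$ converged weakly, then $\{z_n\}$ would converge in $E$ to some $z\ne0$. By (3.13), $Uz=z$, which is impossible.

Finally, all the $T_i$ coincide, so starting at index $N$ amounts to running (1.3) with the parameters $1,\alpha_N,\alpha_{N+1},\dots$. These satisfy (1.4). Taking $\lambda_n\equiv\lambda$ shows that $\lambda$ is not admissible. □

For constant $\lambda_n$, conditions (C1) and (C2) follow from (1.4). The two theorems therefore combine to give exact thresholds.

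**Corollary 3.6.** *Let $F$ be affine with strongly positive linear part $G$. Every $\lambda\in(0,\lambda^*(G))$ is admissible for $F$, and no $\lambda>\lambda^*(G)$ is admissible.*

*Proof.* For the first statement use (2.7), Lemma 2.5 and Theorem 3.4. For the second use (3.10) and Theorem 3.5. □

Call $p$ *attracting* if there are $r>0$ and $N$ such that every sequence started within distance $r$ of $p$ at an index $n\ge N$ converges strongly to $p$.

**Corollary 3.7.** *Let $F$ be Lipschitzian, strongly monotone, and Fréchet differentiable at $p$. Assume (1.4) and $\lambda_n\equiv\lambda$.*

(1) *If $\lambda<\lambda^*(F'(p))$, then $p$ is attracting for every family for which $p$ solves $\mathrm{VI}(F,C)$.*

(2) *If $\lambda>\lambda^*(F'(p))$, then $p$ is not attracting for some family with $C=\{p\}$.*

*Proof.* The operator $G=F'(p)$ is strongly positive. By Lemmas 2.4(1) and 2.5,

$$\nu_{0,R}(I-\lambda F,p)\le\omega(I-\lambda G)+o(1)\quad\text{as }R\to0.$$

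So (1) follows from (2.7) and Theorem 3.4(2). For (2), take the test pair from (3.10). Then $\Gamma(I-\lambda F;p,r)>1$ for all small $r$. Apply Theorem 3.5, whose family does not depend on $r$. □

**Corollary 3.8.** *Let $A,B$ be strongly positive with coefficients $\eta,\beta$, not necessarily self-adjoint. Let $\mu_1,\mu_2,\gamma,\alpha>0$ satisfy $\mu_1\eta-1+\mu_2(\beta-\gamma\alpha)>0$, and put $G=\mu_1A-I+\mu_2B$. For $\lambda>0$, the following are equivalent.*

(1) *$\lambda$ is admissible for $G-\mu_2\gamma f$ for every $f:H\to H$ with Lipschitz constant less than $\alpha$.*

(2) *$\omega(I-\lambda G)+\lambda\mu_2\gamma\alpha\le1$.*

*If $A$ and $B$ are self-adjoint, then (2) reads $\lambda\le2/(\|G\|+\mu_2\gamma\alpha)$.*

*Proof.* If (2) holds, Lemmas 2.4(1) and 2.5 give $\nu(I-\lambda G+\lambda\mu_2\gamma f)<1$, and Theorem 3.4 applies.

If (2) fails, put $L=I-\lambda G$. Choose $\zeta\in W(L)$ and $\alpha'\in(0,\alpha)$ with $|\zeta|+\lambda\mu_2\gamma\alpha'>1$. If $\zeta=\langle La,a\rangle$, let $Q=\pm I$ according to the sign of $\zeta$. If $\zeta=\zeta_L(a,b)$, let $Q$ rotate $\operatorname{span}\{a,b\}$ through $\arg\zeta$ and fix its orthogonal complement.

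With $f=\alpha'Q$, the operator $G'=G-\mu_2\gamma f$ is strongly positive, and

$$\omega(I-\lambda G')\ge|\zeta|+\lambda\mu_2\gamma\alpha'>1.$$

By (2.7) and Corollary 3.6, $\lambda$ is not admissible for $G'$.

The last statement follows from Remark 2.6, because $G$ is strongly positive with a coefficient exceeding $\mu_2\gamma\alpha$. □

The next result applies the criterion to nonlinear operators that need not be close to affine ones.

**Corollary 3.9.** *Let $H=H_1\times H_2$ with $H_1,H_2\ne\{0\}$, and let $\Phi:H\to\mathbb R$ have an $\ell$-Lipschitzian gradient. Suppose that $\Phi$ is $\kappa_1$-strongly convex in the first variable and $\kappa_2$-strongly concave in the second, with $\kappa_1,\kappa_2>0$. Put $F=(\nabla_1\Phi,-\nabla_2\Phi)$. Then $\nu(I-\lambda F)<1$, and hence $\lambda$ is admissible, whenever*

$$0<\lambda<\frac{\max\{\kappa_1,\kappa_2\}}{5\ell^2}.$$

*Proof.* Replacing $\Phi$ by $-\Phi$ and exchanging the variables if necessary, we may assume that $\kappa_2\ge\kappa_1$. Fix any $p\in H$, and define $q$ at this point as above. After translating and subtracting an affine function from $\Phi$, we may assume that $p=0$, $\Phi(0)=0$ and $\nabla\Phi(0)=0$.

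Put $\Psi(x,y)=2\Phi(x,0)-\Phi(x,y)$. Its gradient is $3\ell$-Lipschitzian, and for $v=(x,y)$,

$$\|Fv-\nabla\Psi(v)\|=2\|\nabla_1\Phi(x,y)-\nabla_1\Phi(x,0)\|\le2\ell\|y\|.$$

Also $\langle Fv,v\rangle\ge\kappa_1\|x\|^2+\kappa_2\|y\|^2$. Let $e=1/(2\lambda)-3\ell/2$. Since $\kappa_2\le\ell$, the bound on $\lambda$ gives $e>\ell^2/\kappa_2$. With $\Delta=v'-v$, we obtain

$$\begin{aligned}q(v,v')&\ge\Psi(v')-\Psi(v)+e\|\Delta\|^2-2\ell\|y\|\|\Delta\|+\kappa_1\|x\|^2+\kappa_2\|y\|^2\\&\ge\Psi(v')-\Psi(v)+c\|v\|^2,\end{aligned}$$

where $c=\min\{\kappa_1,\kappa_2-\ell^2/e\}>0$ does not depend on $p$. Along an orbit $U^kv$ the terms in $\Psi$ telescope, and $|\Psi(U^kv)|\le\frac32\ell\|v\|^2$. By (3.1), $\nu(I-\lambda F)\le1-\lambda c$. □

*Remark 3.10.* (1) In the setting of Theorem CW, take $\lambda=\min\{1,(\mu_1\|A\|)^{-1}\}$. Then

$$I-\lambda F=(I-\lambda\mu_1A)+\lambda(I-\mu_2B)+\lambda\mu_2\gamma f$$

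has Lipschitz constant at most $1-\lambda\tau$, and (C1) and (C2) hold. Thus Theorem 3.4 contains Theorem CW.

(2) Let $V=I-\lambda F$ be a Meir–Keeler contraction on $H$. Then so is $P_CV$, and its fixed point $p$ solves $\mathrm{VI}(F,C)$. By [9], for each $\rho>0$ there is $\kappa<1$ such that $\|Vx-Vy\|\le\kappa\|x-y\|$ whenever $\|x-y\|\ge\rho$. Hence (3.8) holds with $R=\infty$.

(3) Take $T_i\equiv T$, $\lambda_n\equiv1$ and $F=I-V$. Then, under (1.4), the viscosity iteration (1.2) converges strongly for every Lipschitzian $V$ with $\nu(V)<1$. By Remark 2.6, such a mapping can have any Lipschitz constant less than $2$.

*Remark 3.11.* (1) For $0<\kappa_1\le\kappa_2\le1$, consider

$$G=\begin{pmatrix}\kappa_1&1\\-1&\kappa_2\end{pmatrix},\qquad\lambda^*(G)=\frac{4(\kappa_1+\kappa_2)}{4+(\kappa_1+\kappa_2)^2}.$$

Applying $I-\lambda G$ to the first basis vector shows that it is not nonexpansive for $\lambda>2\kappa_1$. When $\kappa_2=1$, however, every $\lambda<4/5$ is admissible, however small $\kappa_1$ is. This operator is covered by Corollary 3.9 with $\ell=2$, and $\lambda^*(G)\le2\kappa_2$. So the bound in that corollary is optimal up to an absolute constant.

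(2) On $\mathbb R^2$, let $J$ be the rotation through $\pi/2$. Take $A=\frac14I+J$, $B=I$, $f=0$, $\mu_1=\gamma=1$, $\alpha=\frac1{10}$, $\mu_2=\frac9{10}$ and $\lambda_n\equiv\frac12$. All hypotheses of Theorem CW on these data hold, except that $A$ is not self-adjoint. Here $F=\frac3{20}I+J$ and $\lambda^*(F)<\frac3{10}$. By Corollary 3.6, the scheme fails to converge for some family, initial point and sequence satisfying (1.4).
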